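# A Classification of Linear Gauges for Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the factorization $M=UU^\top$ of real positive semidefinite matrices of rank at most $r$, where $U\in\mathbb R^{d\times r}$ and $r\le d$. The factor is determined only up to a rotation. Accelerated factored gradient descent removes this freedom by confining $U$ to a convex set on which $U_0^\top U$ is symmetric. This imposes $\binom r2$ linear equations, the most that can be imposed without losing some $M$. We ask which other systems of $\binom r2$ independent linear equations lose no $M$, and we answer the question completely. After one fixed rotation, the columns of $U$ split into groups, and the equations on each group belong to one of five explicit families. The first family yields the symmetric and triangular factors. The others appear from rank three on, and include a skew-symmetric family and a family whose validity depends on an angle inequality. In particular, for $r\ge3$ no counting or rank condition can characterize these systems. The equations of accelerated factored gradient descent are the only ones that do not split.

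## 1 Introduction

We consider the factored form (Burer and Monteiro, 2003) of low-rank positive semidefinite (PSD) matrix estimation:

$$\min_{U\in\mathbb R^{d\times r}}\ \mathcal G(U):=\mathcal L(UU^\top),\qquad r\le d. \tag{1.1}$$

Since $\mathcal G(UO)=\mathcal G(U)$ for every orthogonal $O$, the objective is flat in $\binom r2$ directions at a full-rank minimizer. Zhou, Cao and Gu (2020) obtain an accelerated method, AFGD, by keeping the iterates in

$$\Omega(U_0)=\{U:\ U^\top U_0\succeq0\}.$$

The flat directions are removed by the linear equations implicit in this definition. For $U_0$ of full column rank,

$$\operatorname{span}\Omega(U_0)=\{U:\ U_0^\top U\text{ is symmetric}\}. \tag{1.2}$$

This subspace has codimension $\binom r2$, and it still contains a factor of every PSD matrix of rank at most $r$. We call any subspace with these two properties a *linear gauge*. A linear gauge parameterizes all such matrices with no redundant parameter, and projection onto it is a fixed linear map. The lower triangular factors form a second example.

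It is natural to ask how much choice there is: **what are all the linear gauges?** Two difficulties stand in the way.

- An equation may couple several columns of $U$, so the required rotation cannot in general be built one column at a time.
- A Jacobian condition shows only that an open set of matrices $M$ is reached. Reaching every $M$ requires a quadratic system to have a real solution for all data.

Our contributions are as follows.

1. We classify the linear gauges for all $d\ge r$ (Theorem 4.1). They are the rotated products of five kinds of blocks.
2. We show that for every $r\ge3$ there are gauges that cannot be assembled from symmetric and triangular factors, and that (1.2) is the only gauge that does not split (Corollary 4.3).
3. For twice continuously differentiable, strongly convex losses whose PSD minimizer has rank $r$, we show that any convex set that loses no matrix and makes $\mathcal G$ strongly convex near a minimizer spans one of these gauges. Conversely, each gauge gives local strong convexity for almost every minimizer (Proposition 4.5).

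These results are structural, and we do not claim a better iteration complexity.

### 1.1 Comparison with Existing Results

The closest classification we know comes from econometrics. Rubio-Ramírez, Waggoner and Zha (2010) study linear restrictions that each involve a single column. Under regularity conditions, they show that almost every parameter has a unique admissible rotation, up to signs, exactly when the columns carry $0,1,\dots,r-1$ restrictions in some order. In our terms these systems are products of blocks of width one. Their result does not cover (1.2), whose equations couple columns. We allow arbitrary linear equations and require only existence of the rotation. Table 1 summarizes the comparison.

**Table 1.** Results on removing the rotation by $\binom r2$ linear equations.

| Work | Equations | Conclusion |
|---|---|---|
| Li and Lin (2017) | an $r\times r$ submatrix of $U$ is symmetric | one valid family |
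| Zhou, Cao and Gu (2020) | $U_0^\top U$ is symmetric | a larger valid family |
| Rubio-Ramírez et al. (2010) | each involves one column | characterization by counting |
| This work | arbitrary | complete classification |

### 1.2 Additional Related Work

Linear normalizations of a factor are classical in factor analysis (Anderson and Rubin, 1956). The space (1.2) is also the horizontal space of the quotient geometry used by Journée et al. (2010). An and Đoković (2010) give topological conditions for certain invariant subspaces to meet every orbit of a compact group. We assume no invariance.

Our proofs borrow from the theory of linear spaces of matrices of bounded rank. Lemma B.1 is a form of the lemma of Flanders (1962). Lemma B.2 is close to results of Atkinson (1983) and Eisenbud and Harris (1988). A block classification in dimension $\binom r2$ for a different problem, affine spaces of nonsingular matrices, is due to de Seguins Pazzis (2013). The interlacing of singular values behind our skew family is used by Bornemann and La Croix (2015) in random matrix theory.

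## 2 Notation and Preliminaries

Matrices are real unless stated otherwise, and $f^*$ denotes the conjugate transpose. We write $\operatorname{col}(U)$ for the column space and $P_X$ for the orthogonal projector onto a subspace $X$. A subspace $T\subseteq\mathbb R^{d\times k}$ has *width* $k$. A *rotation* of $T$ is a space $TO$ with $O$ orthogonal. The product $T_1\times T_2$ consists of the matrices $[U_1,U_2]$ with $U_i\in T_i$.

To describe one group of columns, we leave $a$ further columns unconstrained.

**Definition 2.1.** Let $a\ge0$, $k\ge1$ and $a+k\le d$. A subspace $T\subseteq\mathbb R^{d\times k}$ is *$a$-lossless* if every PSD matrix $M$ of rank at most $a+k$ can be written as

$$M=RR^\top+UU^\top,\qquad R\in\mathbb R^{d\times a},\quad U\in T. \tag{2.1}$$

It is an *$a$-gauge* if, in addition, its codimension is $ak+\binom k2$.

A linear gauge is thus a $0$-gauge of width $r$. Affine subspaces give nothing more, since the only factor of $M=0$ is $0$.

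Two factors of $M$ of the same size differ by an orthogonal matrix. Hence $T$ is $a$-lossless if and only if, for each $F\in\mathbb R^{d\times(a+k)}$, there is $Q\in\mathbb R^{(a+k)\times k}$ with

$$Q^\top Q=I,\qquad FQ\in T. \tag{2.2}$$

In (2.1) we have $\operatorname{col}(U)\subseteq\operatorname{col}(M)$ and $\|R\|_F^2+\|U\|_F^2=\operatorname{tr}M$. By compactness, it suffices to verify (2.1) for a dense set of $M$.

A statement holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial. A generic subspace is the span of generic vectors. Finitely many generic conditions can be imposed together. If a statement holds for generic $(x,v)$, then for generic $x$ it holds for generic $v$.

We use three classical results.

- **Inverse interlacing** (Horn and Johnson, 2013, §4.3). If $\lambda_1\ge\nu_1\ge\lambda_2\ge\dots\ge\lambda_k\ge\nu_k$, then $\operatorname{diag}(\nu)+zz^\top$ has eigenvalues $\lambda_1,\dots,\lambda_k$ for some real $z$.
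- **Finsler–Calabi theorem** (Calabi, 1964). If two real quadratic forms in at least three variables have no common nontrivial zero, then some linear combination of them is positive definite.
- **Kronecker form** (Gantmacher, 1959, Ch. XII). Constant invertible real row and column operations bring a real pencil $P_1-\lambda P_2$ to a direct sum of a regular square pencil, *wide* blocks $[I_e,0]-\lambda[0,I_e]$ of size $e\times(e+1)$, and *tall* blocks, which are transposes of wide ones. Here $e\ge0$.

## 3 The Proposed Gauges

We build gauges from the following pieces. In width two we write $U=[u_1,u_2]$.

**Definition 3.1.** A *block of offset $a$ and width $k$*, with $a+k\le d$, is a subspace of $\mathbb R^{d\times k}$ of one of the following kinds. Kinds 2–5 require $a\ge1$.

1. **Symmetric** ($k\ge1$). $A^\top U=0$ and $W^\top U$ is symmetric. Here $A$ has $a$ columns, $W$ has $k$ columns, and $[A,W]$ has full column rank.
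2. **Skew** ($k\ge2$). $A^\top U=0$ and $W^\top U$ is skew-symmetric. Here $A$ has $a-1$ columns, $W$ has $k$ columns, and $[A,W]$ has full column rank.
3. **Real pair** ($k=2$). $A_1^\top u_1=0$ and $A_2^\top u_2=0$, where $A_1,A_2\in\mathbb R^{d\times a}$ have rank $a$, together with any one further independent real linear equation.
4. **Complex pair** ($k=2$). $A^\top(u_1+\mathrm iu_2)=0$, where $A\in\mathbb C^{d\times a}$ has rank $a$, together with any one further independent real linear equation.
5. **Triangle** ($k=2$). $A^\top U=0$ and $w_j^\top Uf_j=0$ for $j=1,2,3$. Here $A\in\mathbb R^{d\times(a-1)}$, the set of pairs $(w_j,f_j)\in\mathbb C^d\times\mathbb C^2$ is closed under conjugation, and $[A,w_1,w_2,w_3]$ has full column rank. The $f_j$ are pairwise linearly independent and satisfy $\sum_jf_jf_j^*=I_2$.

The space (1.2) is a single symmetric block of offset $0$. The lower triangular matrices are a product of $r$ symmetric blocks of width one.

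**Proposition 3.2.** Every block of offset $a$ is an $a$-gauge. If $T_1$ is an $a$-gauge of width $k$ and $T_2$ is an $(a+k)$-gauge, then $T_1\times T_2$ is an $a$-gauge.

The skew block may look impossible, since the nonzero eigenvalues of $KK^\top$ come in equal pairs when $K$ is skew-symmetric. One free column is enough to separate the pairs: every PSD matrix has the form $zz^\top+KK^\top$.

## 4 Main Theory

### 4.1 Classification of linear gauges

Our main theorem says that the construction in Section 3 is exhaustive.

**Theorem 4.1.** Let $1\le r\le d$. A subspace of $\mathbb R^{d\times r}$ that contains a factor of every PSD matrix of rank at most $r$ has codimension at most $\binom r2$. A subspace $S$ is a linear gauge if and only if, for some orthogonal $O$,

$$SO=T_1\times\dots\times T_p,$$

where $T_j$ is a block of width $k_j$ and offset $k_1+\dots+k_{j-1}$, and $k_1+\dots+k_p=r$.

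The last three kinds of block have a common explanation. For $T\subseteq\mathbb R^{d\times2}$ and $a\ge1$, define

$$\Lambda(T)=\Big\{f\in\mathbb C^2\setminus\{0\}:\ \dim_{\mathbb C}\{w\in\mathbb C^d:\ w^\top Uf=0\ \text{for all }U\in T\}\ge a\Big\}.$$

These are the directions $f$ in which the combined column $Uf$ obeys at least $a$ independent equations.

**Theorem 4.2.** Let $1\le a\le d-2$, and let $T\subseteq\mathbb R^{d\times2}$ have codimension $2a+1$. Then $T$ is an $a$-gauge if and only if $\Lambda(T)$ contains a *tight frame*, that is, finitely many vectors with $\sum_jf_jf_j^*=I_2$.

We say that $S$ *splits* if some rotation of it is a product of two spaces of positive width.

**Corollary 4.3.** The linear gauges that do not split are exactly the spaces $\operatorname{span}\Omega(U_0)$ with $U_0$ of full column rank. For $r\le2$, every linear gauge is a rotated product of symmetric blocks. For every $3\le r\le d$, some linear gauges are not.

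**Corollary 4.4.** For $3\le r\le d$, no finite Boolean combination of polynomial equalities in the coefficients of $\binom r2$ linear equations characterizes when they define a linear gauge. In particular, no condition on the ranks of finitely many matrices that depend polynomially on these coefficients does so.

### 4.2 Strong convexity on a gauge

The next proposition connects the classification to the role of $\Omega(U_0)$ in AFGD.

**Proposition 4.5.** Let $\mathcal L$ be twice continuously differentiable and strongly convex on the symmetric matrices. Suppose that its minimizer $M^*$ over the PSD cone has rank $r$.

(a) Let $C\subseteq\mathbb R^{d\times r}$ be convex and contain a factor of every PSD matrix of rank at most $r$. If $\mathcal G$ is strongly convex on a neighborhood in $C$ of a factor $U^*\in C$ of $M^*$, then $\operatorname{span}C$ is a linear gauge.

(b) For each linear gauge $S$ there is a null subset of the manifold of rank-$r$ PSD matrices, depending only on $S$, with the following property. If $M^*$ lies outside it, then $\mathcal G|_S$ is smooth and strongly convex near every factor $U^*\in S$ of $M^*$.

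**Remark 4.6.** In case (b), the hypotheses of Nesterov's method (Nesterov, 2004) hold locally on $S$, and the only projection needed is the linear one onto $S$. The size of the neighborhood and the local condition number depend on $S$, $\mathcal L$ and $U^*$.

## 5 Examples

Let $d=r=3$. Each pattern below has six free parameters, written as stars or as $s,t,v$:

$$
\begin{pmatrix}*&0&t\\ *&-t&0\\ *&*&*\end{pmatrix},\qquad
\begin{pmatrix}*&0&*\\ *&*&0\\ *&t&t\end{pmatrix},\qquad
\begin{pmatrix}*&s&t\\ *&-t&s\\ *&*&0\end{pmatrix},\qquad
\begin{pmatrix}*&s&0\\ *&t&ct\\ *&v&-cv\end{pmatrix}.
$$

The first three consist of a free column followed by a skew block, a real pair and a complex pair, respectively. Every $3\times3$ PSD matrix therefore has a factor of each of these shapes.

In the last pattern, $c>0$ is a constant. By Theorem 4.2, it is a gauge if and only if $c\ge1$; the calculation is in Appendix A.4. Thus two systems with the same sparsity and sign pattern can differ in whether they lose matrices.

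## 6 Conclusions and Future Work

We determined every system of $\binom r2$ independent linear equations that can be imposed on a real factor without losing a PSD matrix of rank at most $r$. The equations behind AFGD are the only ones that do not split. Two questions remain open here: which subspaces of smaller codimension lose no matrix, and what the corresponding list is for complex factors $M=UU^*$.

## A Proofs of the Main Theory

We state four lemmas where they are first needed and prove them in Appendix B.

### A.1 Proof of Theorem 4.2

**Lemma A.1.** Suppose that a real pencil $P_1-\lambda P_2$ has rank at least $m$ for every complex $\lambda$ with $|\lambda|\le1$. Then there are real matrices $F,F'$, each with $m$ columns, such that $F^\top P_1F'=I_m$ and $\|F^\top P_2F'\|_2<1$.

Write the $2a+1$ independent equations of $T$ as

$$P_1^\top u_1+P_2^\top u_2=0,\qquad P_1,P_2\in\mathbb R^{d\times(2a+1)}.$$

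Let $f=(\alpha,\beta)^\top\neq0$. The combination of these equations with coefficient vector $c\in\mathbb C^{2a+1}$ has the form $w^\top Uf=0$ exactly when $(\beta P_1-\alpha P_2)c=0$. Therefore

$$f\in\Lambda(T)\iff\operatorname{rank}(\beta P_1-\alpha P_2)\le a+1. \tag{A.1}$$

*Sufficiency.* Let $f_j=(\alpha_j,\beta_j)^\top$ be a tight frame in $\Lambda(T)$, and fix $F\in\mathbb R^{d\times(a+2)}$. The space $\mathcal Q=\{Q:FQ\in T\}$ has dimension at least $2(a+2)-(2a+1)=3$.

By (A.1), there are unit vectors $x_j\in\mathbb C^{a+2}$ with $(\beta_jP_1-\alpha_jP_2)^\top Fx_j=0$. The matrices $Q_j=[\beta_jx_j,-\alpha_jx_j]$ have real and imaginary parts in $\mathcal Q$, and the frame identity gives $\sum_jQ_j^*Q_j=I_2$. Taking real parts,

$$\sum_j\Big[(\operatorname{Re}Q_j)^\top\operatorname{Re}Q_j+(\operatorname{Im}Q_j)^\top\operatorname{Im}Q_j\Big]=I_2.$$

Consider the quadratic forms $\|q_1\|^2-\|q_2\|^2$ and $q_1^\top q_2$ in $Q=[q_1,q_2]\in\mathcal Q$. Both sum to zero over the real and imaginary parts above, which are not all zero. So no combination of the two forms is positive definite. By the Finsler–Calabi theorem they have a common nontrivial zero. After scaling, this zero satisfies (2.2).

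*Necessity.* The unit vectors in $\Lambda(T)$ form a compact set that is closed under conjugation. Suppose that $\Lambda(T)$ contains no tight frame. Then $0$ is outside the convex hull of the traceless matrices $\operatorname{Re}(ff^*)-I_2/2$, where $f$ ranges over these unit vectors. By separation, some nonzero traceless symmetric $D$ satisfies $f^*Df>0$ on $\Lambda(T)$. This is vacuously true if $\Lambda(T)$ is empty.

A rotation of $T$ rotates $\Lambda(T)$, so we may assume $D=\operatorname{diag}(1,-1)$. Then $(\lambda,1)^\top\notin\Lambda(T)$ for $|\lambda|\le1$. By (A.1), Lemma A.1 applies with $m=a+2$. For the resulting $F$ and $F'$, any $Q=[q_1,q_2]$ with $FQ\in T$ satisfies

$$q_1=-(F^\top P_2F')^\top q_2.$$

Thus $q_1$ and $q_2$ cannot both be unit vectors, and (2.2) fails. ∎

### A.2 Proof of Proposition 3.2

Counting independent equations gives codimension $ak+\binom k2$ for each kind of block. For kinds 3–5, Theorem 4.2 applies with the frames $\{e_1,e_2\}$, $\{(1,\pm\mathrm i)^\top/\sqrt2\}$ and $\{f_1,f_2,f_3\}$, respectively.

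For kinds 1 and 2 we verify (2.2). If $A$ has $m$ columns, rotate $F$ so that $A^\top F$ vanishes outside its first $m$ columns, and discard those columns. The remaining matrix $F_0$ satisfies $A^\top F_0=0$.

In the symmetric case, $F_0$ has $k$ columns. The polar decomposition gives an orthogonal $O$ with $W^\top F_0O$ symmetric.

In the skew case, $F_0$ has $k+1$ columns. Let $\lambda_1\ge\dots\ge\lambda_k\ge0$ be the eigenvalues of $W^\top F_0F_0^\top W$. Put $\nu_{2j-1}=\nu_{2j}=\lambda_{2j}$ for $2j\le k$, and put $\nu_k=0$ if $k$ is odd. The two sequences interlace, and $\operatorname{diag}(\nu)=K_0K_0^\top$ for a block diagonal skew-symmetric $K_0$. Inverse interlacing and an orthogonal conjugation give

$$W^\top F_0F_0^\top W=zz^\top+KK^\top,\qquad K^\top=-K.$$

Hence $W^\top F_0O=[z,K]$ for some orthogonal $O$. The last $k$ columns of $F_0O$ form an element of the block.

For a product, apply (2.1) with $T_2$, and then apply it with $T_1$ to the remainder $RR^\top$. The codimensions add correctly because

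$$ak+\tbinom k2+(a+k)k'+\tbinom{k'}2=a(k+k')+\tbinom{k+k'}2. \tag{A.2}$$

∎

### A.3 Proof of Theorem 4.1

For subspaces $T\subseteq\mathbb R^{d\times k}$ and $X\subseteq\mathbb R^d$, put

$$T[X]=\{U\in T:\operatorname{col}(U)\subseteq X\},\qquad h_T(j)=\min_{\dim X=j}\dim T[X].$$

The minimum is attained for generic $X$.

**Lemma A.2.** An $a$-lossless space $T$ of width $k$ has codimension at most $ak+\binom k2$. If it is an $a$-gauge, then $h_T(j)=0$ for $j\le a$, and $h_T(a+j)=\binom{j+1}2$ for $1\le j\le k$.

A *minimal element* of an $a$-gauge $T$ is a nonzero element of $T[X]$, where $\dim X=a+1$ and $\dim T[X]=1$. Such $X$ form a dense open set, on which the line $T[X]$ varies continuously.

**Lemma A.3.** Every $a$-gauge of width two with $a\ge1$ is, after a rotation, a block of kind 3, 4 or 5.

**Lemma A.4.** After a rotation, every $a$-gauge contains $T_1\times\{0\}$, where $T_1$ is a block of offset $a$ that is spanned by its minimal elements. The zero factor may have no columns.

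The codimension bound in Theorem 4.1 follows from Lemma A.2, and the "if" direction from Proposition 3.2. For the converse, we prove the following statement by induction on the width:

> After a rotation, every $a$-gauge $T$ is a product of blocks $T_j$ of widths $k_j$ and offsets $a_j=a+k_1+\dots+k_{j-1}$, each spanned by its minimal elements.

Take $T_1$ from Lemma A.4. If it has the same width as $T$, then $T=T_1$ by dimension. Otherwise, let $T'$ be the image of $T$ after deleting the first $k_1$ columns. Moving those columns into $R$ in (2.1) shows that $T'$ is $(a+k_1)$-lossless. Moreover,

$$\dim T'\le\dim T-\dim T_1.$$

By (A.2) and Lemma A.2, equality holds and $T'$ is an $(a+k_1)$-gauge. By induction, we may rotate the remaining columns so that $T'=T_2\times\dots\times T_p$.

It remains to show that $T$ contains each $T_j$, $j\ge2$, padded with zeros. Let $X$ be generic of dimension $a_j+1$. By Lemma A.2, $T_j[X]$ is spanned by one matrix $V$, and $T_l[X]=0$ for $l>j$. For $\epsilon>0$, apply (2.1) to obtain

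$$VV^\top+\epsilon P_X=RR^\top+\sum_lU_lU_l^\top,\qquad[U_1,\dots,U_p]\in T.$$

All columns lie in $X$. Hence $U_l=0$ for $l>j$, and $U_j=tV$, where we may take $t\ge0$. Thus

$$(1-t^2)VV^\top+\epsilon P_X=RR^\top+\sum_{l<j}U_lU_l^\top.$$

The right side has rank at most $a_j<\dim X$, which forces $t>1$. Both sides therefore lie between $0$ and $\epsilon P_X$ in the PSD order. As $\epsilon\to0$, we get $t\to1$ and $U_l\to0$ for $l<j$. Hence $[0,\dots,V,\dots,0]\in T$.

By continuity, this holds for all minimal elements of $T_j$, and these span $T_j$. So $T\supseteq T_1\times\dots\times T_p$, and the dimensions agree. ∎

### A.4 Proofs of Corollaries 4.3 and 4.4

*Corollary 4.3.* A gauge that does not split is a rotation of one block of offset $0$, which must be symmetric. The rotation can be absorbed into $W$, since $W^\top UO$ is symmetric exactly when $(WO^\top)^\top U$ is. Conversely, if (1.2) split, it would be invariant under right multiplication by an orthogonal projector $\Pi\ne0,I$. Then $\Pi$ would commute with every symmetric matrix, which is impossible.

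Blocks of kinds 2–5 need $a+k\ge3$, which proves the claim for $r\le2$.

For $r\ge3$, take $S=T_1\times T_2$, with $T_1$ symmetric of width $a\ge1$ and $T_2$ a skew or triangle block. A symmetric block of offset $0$ is spanned by its minimal elements: these are generically $xx^\top W$, or $x$ in width one. So in any decomposition from Theorem 4.1, the first block, padded with zeros, is the span of the minimal elements of $S$. Consequently $S$ determines $T_2$ up to rotation.

If $S$ were a rotated product of symmetric blocks, then $T_2[X]$ would contain a rank-one matrix for every $X$ of dimension $a+1$. Let $xg^\top\in T_2$ be nonzero. In the skew case, $W^\top xg^\top$ is skew-symmetric of rank at most one, so $[A,W]^\top x=0$. In the triangle case, $A^\top x=0$ and at least two of the numbers $w_j^\top x$ vanish. In both cases $x$ lies in a finite union of subspaces of codimension at least $a+1$. A generic $X$ meets this union only at $0$, a contradiction. ∎

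*Corollary 4.4.* Fix a symmetric block $T_1$ of offset $0$ and width $a=r-2$. Fix a real matrix $[A,w_1,w_2,w_3]$ of full column rank, where $A$ has $a-1$ columns. For angles $\theta_j$ that are distinct modulo $\pi$, put $f_j=(\cos\theta_j,\sin\theta_j)^\top$. Let $T_\theta$ be defined by $A^\top U=0$ and $w_j^\top Uf_j=0$ for $j=1,2,3$.

The product $T_1\times T_\theta$ is a linear gauge if and only if $T_\theta$ is an $a$-gauge. By (A.1), $\Lambda(T_\theta)$ consists exactly of the nonzero multiples of the $f_j$. Theorem 4.2 therefore gives the condition

$$0\in\operatorname{conv}\{e^{2\mathrm i\theta_1},e^{2\mathrm i\theta_2},e^{2\mathrm i\theta_3}\}.$$

Equivalently, the three lines $\mathbb Rf_j$ cut the plane into sectors of angle at most $\pi/2$. In the last pattern of Section 5 these angles are $\arctan c$, $\arctan c$ and $\pi-2\arctan c$, which gives $c\ge1$.

The condition holds on one nonempty open set of angles and fails on another. In contrast, each polynomial in the coefficients is an analytic function of $\theta$. A finite Boolean combination of polynomial equalities thus holds either almost everywhere or almost nowhere. ∎

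### A.5 Proof of Proposition 4.5

Optimality gives $\nabla\mathcal L(M^*)\succeq0$ and $\nabla\mathcal L(M^*)U^*=0$. With $\dot M=U^*\Delta^\top+\Delta U^{*\top}$,

$$\nabla^2\mathcal G(U^*)[\Delta,\Delta]=\nabla^2\mathcal L(M^*)[\dot M,\dot M]+2\langle\nabla\mathcal L(M^*),\Delta\Delta^\top\rangle.$$

This form is PSD. Its kernel is $\mathcal K=\{\Delta:\dot M=0\}=\{U^*K:K^\top=-K\}$, which has dimension $\binom r2$.

(a) Since $0\in C$, the affine hull of $C$ is $\operatorname{span}C$. Relative interior points of $C$ accumulate at $U^*$. Strong convexity and continuity therefore make the Hessian at $U^*$ positive definite on $\operatorname{span}C$. Hence $\operatorname{span}C\cap\mathcal K=0$, and the codimension is at least $\binom r2$. Lemma A.2 gives equality.

(b) The map $U\mapsto UU^\top$ sends the full-rank part of $S$ onto the manifold of rank-$r$ PSD matrices, which has the same dimension. By Sard's theorem its critical values form a null set. Outside that set, $S\cap\mathcal K=0$ at every factor in $S$. The Hessian of $\mathcal G|_S$ is then positive definite at such a factor, and the claim follows by continuity. ∎

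## B Proofs of the Lemmas

### B.1 Proof of Lemma A.1

We first find a real $F$ with $m$ columns such that $F^\top(P_1-\lambda P_2)$ has rank $m$ on the closed unit disc. Let $m'\ge m$ be the rank of the pencil at generic $\lambda$.

Suppose $m'>m$. At all but finitely many $\lambda$, the kernel of $(P_1-\lambda P_2)^\top$ has codimension $m'$. The union of these kernels lies in a complex algebraic cone of codimension at least $m'-1\ge m$. At the exceptional points in the disc, the kernels have codimension at least $m$. A generic complex $m$-dimensional subspace meets all these sets only at $0$. Real matrices are Zariski dense among complex ones, so a generic real $F$ works.

Suppose $m'=m$, and pass to Kronecker form. The rank does not drop on the disc, so the regular part is invertible there. Wide blocks always have full row rank. Deleting the last row of each tall block leaves a triangular matrix with unit diagonal. The remaining $m$ rows are independent throughout the disc, and selecting them defines $F$.

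Now apply the same argument to the transpose of $F^\top(P_1-\lambda P_2)$. This gives $F'$ such that $F^\top(P_1-\lambda P_2)F'$ is invertible on the disc. Normalize this pencil to $I-\lambda C$. Then $C$ has spectral radius less than one, so a real similarity makes $\|C\|_2<1$. Absorb the similarity into $F$ and $F'$. ∎

### B.2 Proof of Lemma A.2

For any subspace $T\subseteq\mathbb R^{d\times k}$, put $g_T(j)=h_T(j)-h_T(j-1)$. Let $X\subset Y$ have dimensions $j-1$ and $j$, and suppose that both attain the minimum defining $h_T$. We call such a pair *regular*; generic pairs are regular. For a unit vector $\xi\in Y\cap X^\perp$, define

$$H(X,Y)=\{U^\top\xi:\ U\in T[Y]\}\subseteq\mathbb R^k.$$

This space has dimension $g_T(j)$.

**Lemma B.1.** For a regular pair, $H(X,Y)$ contains the row space of every element of $T[X]$. Moreover, $g_T$ is nondecreasing.

*Proof.* For nonzero $\eta\in Y$, the map $U\mapsto U^\top\eta$ on $T[Y]$ has kernel $T[Y\cap\eta^\perp]$. Its rank is therefore at most $g=g_T(j)$. Choose $U_1,\dots,U_g\in T[Y]$ such that the vectors $U_i^\top\xi$ form a basis of $H(X,Y)$.

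Suppose that $U\in T[X]$ and $U^\top\eta\notin H(X,Y)$ for some $\eta\in Y$. For small $t\ne0$, the vectors $U_i^\top(\xi+t\eta)$ together with $U^\top(\xi+t\eta)=tU^\top\eta$ are then $g+1$ independent vectors. This contradicts the rank bound.

Along a generic flag of subspaces, the spaces $H$ are consequently nested, which proves the second claim. ∎

Now let $T$ be $a$-lossless and $1\le j\le k$. Take a regular pair with $\dim Y=a+j$. Put $H=H(X,Y)$ and $\Pi=P_{H^\perp}$. By Lemma B.1, the map $U\mapsto U\Pi$ vanishes on $T[X]$, which is the kernel of $U\mapsto U^\top\xi$. So there is a constant $c$ with

$$\|U\Pi\|_2\le c\|U^\top\xi\|_2\qquad\text{for all }U\in T[Y].$$

Choose $\epsilon>0$ with $c\epsilon<1$, and use (2.1) to write $P_X+\epsilon^2\xi\xi^\top=RR^\top+UU^\top$. Then $U\in T[Y]$ and $\|U^\top\xi\|_2\le\epsilon$. With $D=P_X+\epsilon^{-1}\xi\xi^\top$,

$$(DU)(DU)^\top=P_Y-(DR)(DR)^\top.$$

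Since $R$ has $a$ columns, $DU$ has at least $j$ singular values equal to one. Since $\xi^\top U\Pi=0$, we have $DU\Pi=U\Pi$, whose norm is less than one. Hence $DUP_H=DU-DU\Pi$ has rank at least $j$, and $g_T(a+j)\ge j$.

Together with monotonicity, this gives

$$g_T(i)\ge\min\{k,\max\{i-a,0\}\}\qquad(1\le i\le d).$$

Therefore

$$\operatorname{codim}T=\sum_{i=1}^d\big(k-g_T(i)\big)\le ak+\binom k2.$$

For an $a$-gauge, all these inequalities are equalities. Summing the increments gives the stated values of $h_T$. ∎

### B.3 Proof of Lemma A.3

By Theorem 4.2, $\Lambda(T)$ contains a tight frame. If $\Lambda(T)$ contains two orthogonal real vectors, rotate them to the coordinate axes. Each supplies $a$ equations, and one equation remains, so $T$ is a real pair. If $\Lambda(T)$ contains $(1,\mathrm i)^\top$, then $T$ is likewise a complex pair.

Suppose neither case occurs. Averaging the frame identity with its conjugate, we may assume that the frame is closed under conjugation. A tight frame with only two directions is orthogonal. Its directions would then be two real ones or $(1,\pm\mathrm i)^\top$, both of which are excluded. So the frame has at least three directions.

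Put the pencil in (A.1) in Kronecker form, and let $c$ be the number of wide blocks. Each wide block has at least two columns, because the equations of $T$ are independent. In every direction, the nullity of the pencil is $c$ plus the nullity of its regular part. Since $\Lambda(T)$ does not contain all directions, $c\le a-1$.

Let $n\ge3$ be the number of directions in $\Lambda(T)$. Each is an eigenvalue of the regular part, possibly infinite, with multiplicity at least $a-c$. Counting columns gives

$$2c+n(a-c)\le2a+1,\qquad\text{that is,}\qquad(n-2)(a-c)\le1.$$

Thus $n=3$, $c=a-1$, and equality holds in the count. Each wide block has size $1\times2$ and gives a pair of equations $z^\top U=0$. These vectors $z$ form $A$.

The regular part has size three and three distinct eigenvalues. Diagonalizing it over $\mathbb C$ gives equations $w_j^\top Uf_j=0$, which can be chosen closed under conjugation. The direct sum form shows that $[A,w_1,w_2,w_3]$ has full column rank. The frame uses all three directions, so we can scale the $f_j$ to satisfy $\sum_jf_jf_j^*=I_2$. Hence $T$ is a triangle block. ∎

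### B.4 Proof of Lemma A.4

Call a vector of polynomials *primitive* if its entries have no common nonconstant factor. A linear map is primitive exactly when its rank is at least two. We use two standard facts.

**(F1)** If $y$ is primitive and a polynomial vector $\ell$ is generically a scalar multiple of $y$, then $\ell=\beta y$ for a polynomial $\beta$. This follows from unique factorization.

**(F2)** A homogeneous primitive vector remains primitive on a generic two-dimensional subspace. Indeed, its common complex zeros have codimension at least two in projective space, so a generic projective line avoids them.

**Lemma B.2.** Let $\bar T\subseteq\mathbb R^{n\times k}$, $n\ge2$, satisfy $h_{\bar T}(1)=1$ and $h_{\bar T}(2)=3$. Then $v\,y(v)^\top\in\bar T$ for all $v$, where $y$ is either a nonzero constant or a linear map of rank at least two.

*Proof.* The condition $vy^\top\in\bar T$ is a linear system in $y$ with coefficients linear in $v$. Its solution space is generically a line. Cramer's rule and division by the common factor give a primitive homogeneous solution $y(v)$, of degree $e$ say.

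Suppose $e\ge2$, and restrict $y$ to a generic plane with coordinates $s,t$. By (F2), two linear combinations $\phi,\psi$ of its entries are coprime forms of degree $e$. The forms $s\phi,t\phi,s\psi,t\psi$ are linearly independent, since a relation would make $\phi$ divide a nonzero linear form. Each is a linear functional of $v\,y(v)^\top$. So these matrices span at least four dimensions as $v$ ranges over the plane. This contradicts $h_{\bar T}(2)=3$. ∎

We also use the following identity. If $[A,W]$ has full column rank and $B=\ker A^\top$, then for either sign

$$\{KW:\ K^\top=\pm K,\ \operatorname{col}(K)\subseteq B\}=\{U:\ A^\top U=0,\ (W^\top U)^\top=\pm W^\top U\}. \tag{B.1}$$

This is immediate in coordinates in which the columns of $[A,W]$ are coordinate vectors.

Let $T$ be an $a$-gauge of width $k$. If $k=1$, then $T$ is a subspace of $\mathbb R^d$ of codimension $a$. It is a symmetric block, and each of its nonzero vectors is minimal. Assume from now on that $k\ge2$. By Lemma A.2,

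$$h_T(a)=0,\qquad h_T(a+1)=1,\qquad h_T(a+2)=3.$$

By Cramer's rule, a generator of $T[X]$ for generic $X$ of dimension $a+1$ can be written as a polynomial in a basis of $X$. Let $\rho$ be its generic rank and $E(X)$ its row space. Lemma B.1 gives $\rho\le2$. If $\rho=2$, then $a\ge1$ and

$$E(X)=H(X,Y)\qquad\text{for generic }X\subset Y\text{ with }\dim Y=a+2. \tag{B.2}$$

*Reduction modulo a subspace.* Let $Z$ be generic of dimension $m\le a$, with basis $z_1,\dots,z_m$. Regard $\bar T=P_{Z^\perp}T$ as a space of matrices with columns in $Z^\perp$. Since $T[Z]=0$, each element of $\bar T$ has a unique *lift* to $T$, and lifting is linear. Also $\bar T[X]=P_{Z^\perp}T[Z+X]$ for $X\subseteq Z^\perp$, so $h_{\bar T}(j)=h_T(m+j)$. In particular, Lemma B.2 applies when $m=a$. We write $Z+v$ for the span of $Z$ and $v$.

**Case 1: $\rho=1$.** Fix a generic $Z$ of dimension $a$, and take $y$ from Lemma B.2. The lift of $v\,y(v)^\top$ is

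$$v\,y(v)^\top+\sum_iz_i\ell_i(v)^\top,$$

where each $\ell_i$ is zero or homogeneous of degree $\deg y+1$. For generic $v$ this lift is a minimal element of rank one. By (F1), $\ell_i=\beta_iy$ with $\beta_i$ linear.

Put $b(v)=v+\sum_i\beta_i(v)z_i$. The space $B=b(Z^\perp)$ has codimension $a$, and we write $B=\ker A^\top$. Then $T$ contains $b(v)y(v)^\top$ for all $v\in Z^\perp$.

If $y$ is constant, these matrices form $B\times\{0\}$ after a rotation. This is a symmetric block of width one, padded with zeros.

Otherwise $y(v)=W^\top v=W^\top b(v)$, where $\operatorname{col}(W)\subseteq Z^\perp$. Rotate so that $W=[W_1,0]$ with $W_1$ of full column rank. Since $W_1^\top$ is surjective on $B$, the matrix $[A,W_1]$ has full column rank. By (B.1), the matrices $bb^\top W_1$, $b\in B$, span a symmetric block.

In both situations the block is already spanned by the matrices with generic $v$, which are minimal elements.

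**Case 2: $\rho=2$ and $E(X)$ is generically constant.** Rotate this common row space to the first two coordinates. The minimal elements then span a space $T_1\times\{0\}$, with $T_1$ of width two.

We have $h_{T_1}(a)=0$ and $h_{T_1}(a+1)=1$. Lemma B.1, applied to $T_1$, gives $g_{T_1}(j)=2$ for all $j\ge a+2$. Hence $T_1$ has codimension $2a+1$, and $h_{T_1}(a+2)=3$.

It follows that $T[Y]=T_1[Y]\times\{0\}$ for generic $Y$ of dimension $a+2$. Applying (2.1) for $T$ to matrices $M$ with such column spaces shows that $T_1$ satisfies (2.1) on a dense set. So $T_1$ is an $a$-gauge spanned by its minimal elements. By Lemma A.3 it is a block after a further rotation.

**Case 3: $\rho=2$ and $E(X)$ is not generically constant.** The projector onto $E(X)$ is a nonconstant rational function of a basis of $X$, and it is symmetric in the basis vectors. It therefore depends on the last vector:

$$E(Z+v)\ne E(Z+v')\qquad\text{for generic }(Z,v,v')\text{ with }\dim Z=a. \tag{B.3}$$

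*Step 1: for generic $Z$ of dimension $a$, the map $y$ of Lemma B.2 is a constant $y_Z$.* Suppose instead that $y$ is linear of rank at least two. Take generic $v,v'\in Z^\perp$, and put $Y=Z+v+v'$. The space $T[Y]$ contains the lifts of

$$v\,y(v')^\top+v'y(v)^\top\qquad\text{and}\qquad v'y(v')^\top.$$

Thus the two-dimensional space $H(Z+v,Y)$ contains the independent vectors $y(v)$ and $y(v')$. By (B.2), they span $E(Z+v)$. By symmetry they also span $E(Z+v')$, which contradicts (B.3).

*Step 2: the reduction modulo a generic $Z'$ of dimension $a-1$ contains a skew block.* Fix such a $Z'$, and let $\bar T$ be the reduced space. For generic $x,v\in Z'^\perp$, the line $\bar T[\operatorname{span}(x,v)]$ has a generator

$$vp^\top-xq^\top,$$

where $p,q$ can be taken polynomial in $(x,v)$. The vectors $p$ and $q$ are independent. Indeed, $Z'$ is a generic subspace of codimension two in $X=Z'+x+v$, so it meets the two-dimensional column space of the minimal element only at $0$. In particular, $p$ and $q$ span $E(X)$.

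By Step 1, $p$ is parallel to $y_{Z'+x}$. Its direction therefore depends only on the line through $x$. Fix a generic $v$, take a nonzero homogeneous component of $p(\cdot,v)$, and remove the common factor. This represents the direction by a primitive homogeneous vector $y(x)$.

For $x'=sx+tv$ we have

$$s(vp^\top-xq^\top)=v(sp+tq)^\top-x'q^\top.$$

So, for generic $(x,v)$, the vector $y(sx+tv)$ is parallel to $sp+tq$ for generic $(s,t)$. Both are primitive in $(s,t)$, the first by (F2). By (F1) they differ by a nonzero constant. Hence $y$ is linear, and the generator is a multiple of

$$v\,y(x)^\top-x\,y(v)^\top. \tag{B.4}$$

By continuity, $\bar T$ contains (B.4) for all $x,v\in Z'^\perp$. Write $y(x)=W^\top x$ with $\operatorname{col}(W)\subseteq Z'^\perp$. Since $E(X)=\operatorname{span}(y(x),y(v))$, (B.3) forces $\operatorname{rank}W\ge3$.

*Step 3: lifting.* Let $z_i$ be a basis of $Z'$. The lift of (B.4) adds a term $\sum_iz_i\ell_i(x,v)^\top$, where each $\ell_i$ is bilinear and alternating. Generically the lift has rank two, so

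$$\ell_i(x,v)=\alpha_i(x,v)\,y(x)-\beta_i(x,v)\,y(v)$$

with rational coefficients $\alpha_i,\beta_i$.

Fix a generic $x$, and project this identity orthogonally to $y(x)$. The projected map $v\mapsto y(v)$ has rank at least two, and the projected left side is linear in $v$. By (F1), $\beta_i(x,v)$ does not depend on $v$. Since $\ell_i$ is alternating, we obtain

$$\ell_i(x,v)=\beta_i(v)\,y(x)-\beta_i(x)\,y(v).$$

Fixing $x$ again shows that $\beta_i$ is linear.

Put $b(v)=v+\sum_i\beta_i(v)z_i$. The space $B=b(Z'^\perp)=\ker A^\top$ has codimension $a-1$, and the lift of (B.4) equals

$$\big(b(v)b(x)^\top-b(x)b(v)^\top\big)W.$$

As in Case 1, rotate so that $W=[W_1,0]$ with $[A,W_1]$ of full column rank. By (B.1), these lifts span a skew block of offset $a$, padded with zeros. Those with generic $(x,v)$ already span it, and they are minimal elements. This completes the proof. ∎
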